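\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fhat}{\hat f}
\newcommand{\Kt}{\widetilde K}
\newcommand{\Kh}{\widehat K}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|#1|_{\calT}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\allowdisplaybreaks

\title{Polynomial-Time Learning Rate of $\ell_p$-MKL\\ and its Computational Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
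\maketitle

\begin{abstract}
We ask how close a polynomial-time estimator can come to the minimax risk $r$ of an $\ell_p$-mixed-norm ball when the kernels are arbitrary. We work in fixed design regression with $4/3\le p<2$. Let $q=p/(p-1)$ and $\gamma=(q^2+4)/(8(q-1))$. We construct a polynomial-time estimator whose risk is at most $r^{\gamma}$, up to logarithms, whenever $r\le n^{-1/(2\gamma)}$, and for every $r$ when $p\ge 8/5$. No incoherence, spectral decay or embedding condition is used, and the number of kernels enters only logarithmically. We then show that $\gamma$ cannot be increased. For $p=4/3$ this follows from the bipartite planted clique conjecture. For the other $p$ it follows from a planted sparse vector hypothesis, which we verify for low-degree tests. Thus, for $p=4/3$, a rate polynomially faster than $n^{-1/2}$ can be guaranteed in polynomial time exactly when the minimax rate is polynomially faster than $n^{-3/5}$.
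\end{abstract}

\section{Introduction}
Multiple Kernel Learning (MKL) lets the data choose a combination of $M$ given kernels \citep{Lanckriet04}. In its original form it amounts to an $\ell_1$ penalty on the RKHS norms of the components \citep{Bach04}. An $\ell_p$ penalty with $p>1$ gives the non-sparse method $\ell_p$-MKL \citep{Micchelli05,Kloft11}. The range $4/3\le p<2$ runs from a Euclidean constraint on the kernel weights \citep{Cortes09} towards the unweighted sum of the kernels.

The first guarantees for $\ell_p$-MKL were global bounds of order $n^{-1/2}$ \citep{Cortes10}. \citet{Suzuki11a} obtained a faster rate by localization, and proved that it is minimax optimal on the $\ell_p$-mixed-norm ball when the kernels act on independent coordinates. That analysis needs incoherent kernels and leaves a term $M\log(M)/n$. \citet{KloftBlanchard11} treated uncorrelated kernels, and \citet{Suzuki11b} treated general mixed norms under incoherence. In all of these results the fast rate is attained by a convex program.

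For correlated kernels, or for more kernels than samples, the minimax risk depends on the whole collection of Gram matrices. One can still ask for an efficient estimator that attains it, whatever it is. For linear regression, that is, for kernels of rank one, such estimators exist up to logarithmic factors when $p=1$ \citep{Zhang13,Zhang26} and when $p\ge2$ \citep{Juditsky18}. \citet{Neykov25} covers further convex bodies of type 2, and notes that $\ell_p$ balls with $p<2$ are beyond that method. The same paper gives low-degree evidence that a specially constructed convex body is intractable.

In this paper we determine the exponent of the polynomial-time rate for $4/3\le p<2$, in the regime where that rate is fast. The main result is an estimator with risk $r^\gamma$, where $r$ is the minimax risk of the given kernels (Theorem~\ref{th:upper}). This result is unconditional. We then prove that no polynomial-time estimator has a larger exponent (Theorem~\ref{th:lower}), under average-case hardness assumptions. The usual $\ell_p$-MKL estimator does not attain the optimal exponent.

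\section{Preliminary}
This section fixes the model and states the two hardness assumptions. They are used only in Section~\ref{sec:lower}.

\subsection{Problem Formulation}
We observe $y=f^*+\epsilon\in\Real^n$ with $\epsilon\sim\calN(0,I)$, where $f^*$ lists the values of the regression function at $n$ design points. We are given the Gram matrices $K_1,\dots,K_M$ of $M$ kernels with RKHSs $\calH_m$. They are arbitrary positive semidefinite matrices, and we call them a \emph{dictionary}. On the design, the ball $\{\sum_m f_m:\sum_m\|f_m\|_{\calH_m}^p\le1\}$ is
\[
\calF=\Big\{\sum_{m=1}^M K_m^{1/2}\beta_m:\ \sum_{m=1}^M|\beta_m|^p\le1\Big\},
\]
where $|\cdot|$ is the Euclidean norm. Any other known radius and noise level reduce to this case by scaling. We define
\[
\mathcal R(\fhat)=\sup_{f^*\in\calF}\frac1n\EE|\fhat-f^*|^2,\qquad
r=\max\Big\{\frac1n,\ \inf_{\fhat}\mathcal R(\fhat)\Big\}.
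\]
The infimum is over all measurable estimators. A \emph{polynomial-time estimator} is a randomized algorithm that computes $\fhat$ from $(K_1,\dots,K_M,y)$ in time polynomial in $n$ and $M$. We allow real arithmetic and Gaussian sampling. We disregard rounding errors, including those of eigendecompositions and convex programs.

\subsection{Notations and Assumptions}
Throughout, $p\in[4/3,2)$ is fixed. Table~\ref{tab:constants} lists the exponents that depend on it. We write $a\lesssim b$ if $a\le C\log^C(3nM)\,b$, where $C$ depends only on $p$. The $i$th largest eigenvalue of $K$ is $\mu_i(K)$, taken to be zero if $i$ exceeds the dimension. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projector onto $V$ is $P_V$.

\begin{table}[t]
\centering
\caption{Exponents used in this paper.}
\label{tab:constants}
\begin{tabular}{|c|c|l|c|}
\hline
 & Definition & Meaning & At $p=4/3$\\ \hline
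$q$ & $p/(p-1)$ & Conjugate of $p$; $2<q\le4$. & $4$\\ \hline
$\nu$ & $q/(q-2)$ & Exponent for the kernel weights; conjugate of $q/2$. & $2$\\ \hline
$\gamma$ & $(q^2+4)/(8q-8)$ & The optimal exponent. & $5/6$\\ \hline
$\gamma'$ & $(2q-2)/(3q-4)$ & Auxiliary exponent for large $r$. & $3/4$\\ \hline
\end{tabular}
\end{table}

A testing problem is \emph{hard} if no polynomial-time test has both error probabilities tending to zero as $n\to\infty$. The first assumption is a case of Conjecture~2.3 of \citet{Brennan20}.

\begin{Assumption}[Bipartite Planted Clique]
\label{ass:bpc}
Fix any $0<\eta\le1/10$ and let $M=\lceil n^{8/5}\rceil$. Under the null hypothesis we observe an $n\times(2M+1)$ matrix of independent uniform signs. Under the alternative, a uniformly chosen $\lfloor n^{1/2-\eta}\rfloor\times\lfloor M^{1/2-\eta}\rfloor$ submatrix is overwritten with ones. This problem is hard.
\end{Assumption}

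The second concerns a noisy sparse vector planted in a random subspace.

\begin{Assumption}[Planted Sparse Vector with a Side Observation]
\label{ass:psv}
Fix any $1<\tau\le8/5$ and $0<\eta\le1/10$. Let $M=\lceil n^\tau\rceil$, $\rho=n^{\eta-1}\sqrt M$ and $a=n^{1/4-2\eta}$. Under the null hypothesis $x_1,\dots,x_{2M},y$ are independent $\calN(0,I_n)$ vectors. Under the alternative $u$ is uniform on the unit sphere and
\[
x_m=\frac{\xi_m+\zeta_m}{\sqrt2}\,u+(I-uu^\top)z_m,\qquad y=au+\epsilon .
\]
Here $z_m,\epsilon\sim\calN(0,I_n)$ and $\xi_m\sim\calN(0,1)$. The variable $\zeta_m$ takes the values $\pm\rho^{-1/2}$ with probability $\rho/2$ each and is zero otherwise. All are independent. This problem is hard.
\end{Assumption}

Without $y$, the regime $\rho\gg\sqrt M/n$ is the one believed to be hard for planted sparse vectors \citep{Hopkins16,Mao21}. The extra vector $y$ is, taken alone, statistically indistinguishable from noise. We have not seen this variant stated before, so we supply the standard evidence for it \citep{Kunisky19}.

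\begin{Proposition}
\label{prop:lowdeg}
In the problem of Assumption~\ref{ass:psv}, every polynomial $F$ of the data of degree at most $n^{\eta/4}$ satisfies $(\EE_{\rm alt}F)^2\le(1+o(1))\,\EE_{\rm null}F^2$, uniformly in $F$.
\end{Proposition}

The proof is in Appendix~\ref{app:lower}.

\section{Convergence Rate in Polynomial Time}
\label{sec:upper}
Our main result places no condition on the dictionary.

\begin{Theorem}
\label{th:upper}
Let $4/3\le p<2$. There is a polynomial-time estimator, which is not told $r$, such that for every dictionary
\begin{equation}
\label{eq:main}
\mathcal R(\fhat)\lesssim r^{\gamma}+\min\big\{r^{\gamma'},\ n^{1/4}r^{5/4}\big\}.
\end{equation}
In particular,
\begin{equation}
\label{eq:simple}
\mathcal R(\fhat)\lesssim r^\gamma\qquad\text{if } r\le n^{-1/(2\gamma)}\ \text{ or }\ p\ge8/5 .
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{app:upper}. To deduce \eqref{eq:simple} from \eqref{eq:main}, note that $\gamma'\ge\gamma$ is equivalent to $(q-2)^2(8-3q)\ge0$, that is, to $p\ge8/5$. In the remaining range $(3q-8)(q-4)\le0$, which says that $\gamma\le5/6$. There $n\le r^{-2\gamma}$ gives $n^{1/4}r^{5/4}\le r^{5/4-\gamma/2}\le r^\gamma$.

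The condition $r\le n^{-1/(2\gamma)}$ says exactly that $r^\gamma\le n^{-1/2}$. Two cases illustrate the result.
\begin{itemize}
\item For $p=4/3$ the risk is $\lesssim r^{5/6}$ when $r\le n^{-3/5}$, and $\lesssim r^{3/4}$ always.
\item For $8/5\le p<2$ the risk is $\lesssim r^\gamma$ always, and $\gamma$ increases from $5/6$ to $1$ over this range.
\end{itemize}

The estimator works as follows. Let $w$ be the current residual. We would like to weight each kernel by its alignment $w^\top K_mw$ with $w$, and then fit the data on the leading eigenspace of the combined kernel. Each estimated alignment is far too noisy to be used alone, but most of this noise cancels in the combined matrix.

The noise that survives can rotate the leading eigenspace away from the signal. It comes from the large eigenvalues of a fourth-moment tensor of the dictionary. The key step is to contract that part of the tensor along a different pairing of its indices; see \eqref{eq:B}. This preserves the direction we need and removes the harmful noise. A convex program on the leading eigenspace then halves a quartic measure of the residual.

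\subsection{Comparison with existing bounds}
The bounds of \citet{Suzuki11a,Suzuki11b} and \citet{KloftBlanchard11} are for random design. They assume a lower bound on the incoherence constant, which is zero on the design as soon as the ranks of the Gram matrices sum to more than $n$. Theorem~\ref{th:upper} has no such constant and no term $M\log(M)/n$. In exchange it attains $r^\gamma$ in place of $r$. Section~\ref{sec:lower} shows that this loss is necessary.

For arbitrary dictionaries and $1<p<2$, the only earlier guarantee in terms of $r$ that we know of is the order $r^{1/2}$ for least squares over a convex set \citep{Prasadan24}. The penalized $\ell_p$-MKL estimator cannot have an exponent above $2/3$, whereas $\gamma>4/5$. To see this, take $M=1$, so that it is ridge regression with some parameter $\lambda$. Let $K_1$ have eigenvalues $\Delta,j,\dots,j$, where $1\le j\le n$ and $\Delta=j^{2/3}n^{1/3}$. Keeping only the first coordinate of $y$ shows that $r\le2j/n$. If $\lambda\ge\Delta$, the worst-case squared bias is at least $\Delta/4$. If $\lambda<\Delta$, the variance is at least $(n-1)j^2/(2\Delta)^2$. So for $n\ge2$ the risk is at least $(j/n)^{2/3}/8$ for every $\lambda$.

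Several of our ingredients have precedents. Weighting kernels by alignment goes back to \citet{Cristianini01} and \citet{Cortes12}. Removing a data-independent subspace before fitting is the idea of \citet{Zhang13}. Determinant arguments for greedy subspaces appear in \citet{DeVore13} and \citet{Zhang26}. Centered fourth-moment spectral methods for random planted instances are due to \citet{Hopkins16}. The test weights in Lemma~\ref{lem:prep} are close in spirit to the row-based tests of \citet{HopkinsTiegel26} for the $2\to q$ norm.

\section{Lower bound of learning rate}
\label{sec:lower}
We now show that the exponent in \eqref{eq:simple} is the best possible.

\begin{Theorem}
\label{th:lower}
Suppose that either $p=4/3$ and Assumption~\ref{ass:bpc} holds, or $4/3\le p<2$ and Assumption~\ref{ass:psv} holds. Let $\varepsilon>0$. No polynomial-time estimator satisfies
\[
\mathcal R(\fhat)\le n^{-1/2-\varepsilon}
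\]
for all large $n$ and all dictionaries of at most $n^2$ kernels with $r\le n^{-1/(2\gamma)}$.
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. It follows the average-case approach of \citet{Berthet13} and \citet{Ma15}. The hard dictionary hides one long direction in $\calF$. Estimating the component of $f^*$ along this direction costs almost nothing statistically, but finding the direction solves the testing problem.

The two theorems give a sharp threshold. Consider all dictionaries of polynomial size with $r\le n^{-x}$, where $0<x\le1$. Under the stated assumptions, a polynomial-time estimator can beat the global rate $n^{-1/2}$ by a power of $n$ on all of them if and only if
\[
x>\frac1{2\gamma}=\frac{4(q-1)}{q^2+4}.
\]
With unlimited computation the condition is $x>1/2$.

\section{Conclusion and Discussion}
For $4/3\le p<2$ we have identified the best exponent with which the minimax risk of $\ell_p$-MKL can be tracked in polynomial time, in the regime of fast rates. The upper bound is unconditional. The lower bound rests on an established conjecture at $p=4/3$, and on Assumption~\ref{ass:psv} for the other $p$.

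Three questions remain. First, for $p<8/5$ and $r>n^{-1/(2\gamma)}$ we do not know whether the second term of \eqref{eq:main} is needed. It enters the proof only through \eqref{eq:X}. Second, for $p<4/3$ the support function of $\calF$ is no longer controlled by second and fourth moments, and the optimal exponent is open. Third, our loss is the empirical norm. An extension to the population norm under random design would need further conditions.

\appendix
\section{Proof of Theorem \ref{th:upper}}
\label{app:upper}
We use two standard facts.

\begin{Proposition}[{\citealp[Theorem 4.1.1]{Tropp15}}, after integrating the tail]
\label{prop:series}
For $d_1\times d_2$ matrices $B_i$ and independent $g_i\sim\calN(0,1)$,
\[
\EE\Big\|\sum_ig_iB_i\Big\|^2\le C\log(d_1+d_2)\max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|,\Big\|\sum_iB_i^\top B_i\Big\|\Big\}.
\]
\end{Proposition}

\begin{Proposition}[cf.\ \citealp{Birge01}]
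\label{prop:select}
Let $y\sim\calN(f,sI)$. Let $\fhat$ be a nearest point to $y$ in a union $\mathcal V$ of $m$ affine spaces of dimension at most $k$. Then
$\EE|\fhat-f|^2\le C\{\mathrm{dist}(f,\mathcal V)^2+s(k+1+\log m)\}$.
\end{Proposition}

\subsection{Normalization}
Let $\Theta=\{\theta\ge0:\sum_m\theta_m^\nu\le1\}$ and $K_\theta=\sum_m\theta_mK_m$. By H\"older's inequality, $\calF$ contains the ellipsoid $\{K_\theta^{1/2}z:|z|\le1\}$ for each $\theta\in\Theta$.

If $\mu_j(K_\theta)>j$, this ellipsoid contains an isometric copy of $[-1,1]^j$. The uniform prior on its vertices then gives $nr\ge cj$, with $c>0$ absolute. So there is a power of two $j\le Cnr$ with $\mu_j(K_\theta)\le j$ on $\Theta$. If $j>n$, the estimator $y$ already satisfies \eqref{eq:main}. We therefore assume $j\le n$, and until Section~\ref{app:finish} we treat $j$ as known.

Divide the kernels by $j$, and $y$ and $f^*$ by $\sqrt j$. Then
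\begin{equation}
\label{eq:hard}
\mu_j(K_\theta)\le1\qquad(\theta\in\Theta).
\end{equation}
This is inherited when all kernels are compressed to a subspace. Compression replaces $\calF$ by its projection.

By adding independent noise we turn $y$ into $Q$ independent copies of $\calN(f^*,sI)$ with $s=Q/j$. Explicitly, the $i$th copy is $y+\sqrt s(z_i-\bar z)$, where $z_1,\dots,z_Q$ are standard Gaussian vectors with average $\bar z$. We shall need $Q=O(\log^4(3nM))$, so $s\lesssim1/j$. Put
\[
N=\frac nj,\qquad L=\max\Big\{N^{1-\gamma},\ \min\big\{N^{\frac1{2+\nu}},\,j^{\frac14}\big\}\Big\},\qquad A=jL^{1+\nu},\qquad k=\lceil jL\rceil .
\]
Since $1-\gamma'=1/(2+\nu)$, the quantity $jL/n$ is at most a constant times the right side of \eqref{eq:main}. Our goal is therefore squared error $\lesssim L$ in the new units.

We have $1-\gamma=(6-q)(q-2)/(8q-8)$, and so $L\ge N^{1-\gamma}$ implies
\begin{equation}
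\label{eq:exponents}
N^{3-q/2}\le L^{2+2\nu},\qquad (N/L)^{1-q/4}\le L^{\nu/2}.
\end{equation}
At $L=N^{1-\gamma}$ the first is an equality, and the second reduces to $(q-2)(q^2-4q+8)\ge0$.

Let $J=j\lceil\log(3M)\rceil$, and fix a subspace $U$ of dimension $D\ge10J$. We shall construct $U_*\subset U$ of dimension at least $D/2$ and estimate $P_{U_*}f^*$. The construction of $U_*$ does not use the responses.

\subsection{Preprocessing the kernels}
Call $\theta\in\Theta$ \emph{regular} on a subspace if, after compression to it, $\mu_i(K_\theta)\le6(J/i)^{1/\nu}$ for all $i\le j$. Together with \eqref{eq:hard}, regularity gives
\begin{equation}
\label{eq:regular}
\|K_\theta\|\lesssim j^{1/\nu},\qquad\sum_{i\le j}\mu_i(K_\theta)\lesssim j,\qquad\tr K_\theta\lesssim D .
\end{equation}

\begin{Lemma}
\label{lem:greedy}
Suppose that a polynomial-time rule assigns to each subspace a list of weights in $\Theta$. In polynomial time we can find $U'\subset U$, of codimension at most $j+J$, on which every weight in the list of $U'$ is regular.
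\end{Lemma}

\begin{proof}
Compress to $U$ and remove the top $j$ eigenvectors of $\sum_mK_m$. We work on the remaining space. There $K_\theta\preceq\sum_mK_m\preceq MI$, by \eqref{eq:hard} for uniform weights. While the current list contains a weight that violates regularity at some $i\le j$, remove the top $i$ eigenvectors of its compressed kernel.

Suppose that the number $d$ of vectors removed in this loop reaches $[J,2J)$. Let $(\theta^{(b)},i_b)$ be the weights and indices used. Define $\theta\in\Theta$ by $\theta_m^\nu=\sum_b(i_b/d)(\theta_m^{(b)})^\nu$. To a unit eigenvector $e$ removed at step $b$, with eigenvalue $\mu$, associate
\[
\phi=(i_b/d)^{1/(2\nu)}\mu^{-1/2}K_{\theta^{(b)}}e .
\]
Then $\phi\phi^\top\preceq K_\theta$ and $\ip\phi e^2>6(J/d)^{1/\nu}>3$. Moreover, $\phi$ is orthogonal to all vectors removed after $e$.

Project the $d$ vectors $\phi$ onto the span of the removed vectors. In that basis they form a triangular matrix whose squared determinant exceeds $3^d$. Each column equals $\Gamma^{1/2}z$ for some $|z|\le1$, where $\Gamma$ is the compression of $K_\theta$ to this span. Hadamard's inequality and \eqref{eq:hard} now give $3^d\le\det\Gamma\le M^j\le\exp(d)$, a contradiction.
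\end{proof}

We next specify the list. For kernels compressed to a subspace, discard those that vanish and define
\[
t=\Big(\sum_m(\tr K_m)^{q/2}\Big)^{2/q},\qquad\pi_m=\Big(\frac{\tr K_m}t\Big)^{q/2},\qquad\Kt_m=\frac{tK_m}{\tr K_m}.
\]
(If all vanish, the projection of $f^*$ is zero and there is nothing to do on that subspace.) Thus $\pi$ is a probability vector and $\tr\Kt_m=t$.

For $a\in\Real_+^M$, let $\|a\|_b$ be its $L_b(\pi)$ norm and let $\Kt(a)=\sum_m\pi_ma_m\Kt_m$. Then $\Kt(a)/\|a\|_\nu=K_\theta$ for the weight $\theta_m=\pi_m^{1/\nu}a_m/\|a\|_\nu$ in $\Theta$. Let $c_l(m)=\tr(\Kt_l\Kt_m)$. The list consists of the weights given by
\begin{equation}
\label{eq:list}
a=\mathbf 1,\qquad a=c_l^{\,q/2-1},\qquad a=c_l\wedge\big(N^{q/4}\|c_l\|_2\big)\qquad(\text{all }l).
\end{equation}

From now on $t,\pi,\Kt_m$ and $c_l$ refer to the output $U'$ of Lemma~\ref{lem:greedy}. Remove from $U'$ the top $j$ eigenvectors of $\Kt(\mathbf 1)$, and call the result $U''$. Then
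\begin{equation}
\label{eq:second}
w^\top\Kt(\mathbf 1)w\le|w|^2\qquad(w\in U'').
\end{equation}

\begin{Lemma}
\label{lem:prep}
Let $\Phi^2=D^{4-q/2}j^{q/2-1}$. Then $t\lesssim D$ and $\max_l\|c_l\|_2\lesssim\Phi$. Moreover, every projector $P$ of rank at most $4k$ with range in $U''$ satisfies
\[
\omega(P):=\big\|(\tr P\Kt_m)_m\big\|_2\lesssim kL^{\nu/2}.
\]
\end{Lemma}

\begin{proof}
The first weight in \eqref{eq:list} gives $t=\tr\Kt(\mathbf 1)\lesssim D$. The second gives
\[
\|c_l\|_{q/2}=\frac{\tr(\Kt_l\Kt(a))}{\|a\|_\nu}\lesssim tj^{1/\nu}.
\]
Since $c_l\le t^2$, it follows that $\|c_l\|_2^2\le t^{4-q}\|c_l\|_{q/2}^{q/2}\lesssim\Phi^2$.

For $\|a\|_2=1$ and $\kappa>0$ we have the truncation bounds
\begin{equation}
\label{eq:trunc}
\|a\wedge\kappa\|_\nu\le\kappa^{4/q-1},\qquad\tr\Kt\big((a-\kappa)_+\big)\le t/\kappa\lesssim jN/\kappa .
\end{equation}
Let $X$ be the maximum of $\omega(P)$ over projectors in $U''$ of rank at most $j$. We claim that
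\begin{equation}
\label{eq:X}
X\lesssim jL^{1+\nu/2}.
\end{equation}
Take a maximizer $P$ and put $a_m=\tr P\Kt_m$. Then $a_m\le t$, and $\|a\|_1\le j$ by \eqref{eq:second}. So $X^2\le tj\lesssim j^2N$. This proves \eqref{eq:X} when $N\le L^{2+\nu}$.

Otherwise $j\le L^4$, by the definition of $L$. The third weight in \eqref{eq:list}, together with \eqref{eq:regular} and \eqref{eq:trunc} for $\kappa=N^{q/4}$, gives $\tr P\Kt(c_l)\lesssim jN^{1-q/4}\Phi$. Therefore
\[
X^4=\big(\tr P\Kt(a)\big)^2\le j\|\Kt(a)\|_F^2=j\sum_l\pi_la_l\tr P\Kt(c_l)\lesssim j^3N^{1-q/4}\Phi .
\]
As $\Phi\le j^{3/2}N^{2-q/4}$, the last expression is at most $j^{9/2}N^{3-q/2}\le j^4L^{4+2\nu}$. This proves \eqref{eq:X}.

Finally, let $P$ have rank at most $4k$, and let $a\ge0$ satisfy $\|a\|_2=1$. Apply \eqref{eq:trunc} with $\kappa=(N/L)^{q/4}$. On $U''$, the top $j$ eigenvalues of $\Kt(a\wedge\kappa)$ sum to at most $X$. The others are at most $\|a\wedge\kappa\|_\nu$, by \eqref{eq:hard}. Hence, by \eqref{eq:exponents},
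\[
\tr P\Kt(a)\lesssim X+k(N/L)^{1-q/4}\lesssim kL^{\nu/2}.
\]
The supremum of the left side over $a$ is $\omega(P)$.
\end{proof}

\subsection{The corrected alignment operator}
Draw $m$ from $\pi$, let $z_0$ be standard Gaussian in $U'$, and put $x=3^{-1/4}\Kt_m^{1/2}z_0$. Define a positive semidefinite operator on matrices by
\[
\calT(Z)=\EE\big[(x^\top Zx)\,xx^\top\big]=\frac13\sum_m\pi_m\Big\{\tr(\Kt_mZ)\Kt_m+\Kt_m(Z+Z^\top)\Kt_m\Big\},
\]
and a seminorm on vectors by
\[
\tn w^4=\EE\ip xw^4=\sum_m\pi_m(w^\top\Kt_mw)^2 .
\]
For vectors $a,b$ and projectors $P$,
\begin{equation}
\label{eq:CS}
\ip{ab^\top}{\calT(ab^\top)}\le\tn a^2\tn b^2,\qquad\ip P{\calT(P)}\le\omega(P)^2 .
\end{equation}
The tensor $\EE x^{\otimes4}$ is the symmetrization of $\sum_m\pi_m\Kt_m\otimes\Kt_m$. So Lemma~\ref{lem:prep} and \eqref{eq:exponents} give
\[
\|\calT\|_F^2\le\sum_l\pi_l\|c_l\|_2^2\lesssim\Phi^2\le Dj^2N^{3-q/2}\le DA^2 .
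\]

Split the spectrum of $\calT$ at the level $A$:
\[
\calT(Z)=\sum_i\ip{S_i}ZS_i+\calT_0(Z),\qquad\|S_i\|_F^2>A,\qquad0\preceq\calT_0\preceq AI .
\]
The eigenmatrices $S_i$ are symmetric. Define
\begin{equation}
\label{eq:B}
\calB(a,b)=\calT(ab^\top)+\sum_i\Big\{2(a^\top S_ib)S_i-S_iab^\top S_i-S_iba^\top S_i\Big\}.
\end{equation}
This is a symmetric bilinear map whose values are symmetric matrices. As a tensor it has Frobenius norm at most $5\|\calT\|_F$. With $(e_l)$ an orthonormal basis of $U'$, put
\[
C_1=\sum_iS_i^2,\qquad C_2=\sum_{l,l'}\calB(e_l,e_{l'})^2 .
\]
Then $\tr C_1\le\|\calT\|_F^2/A\lesssim DA$ and $\tr C_2\lesssim DA^2$.

Let $U_*$ consist of the vectors in $U''$ that are orthogonal to the top $\lfloor D/10\rfloor$ eigenvectors of both $C_1$ and $C_2$. Its codimension in $U$ is at most $3J+D/5\le D/2$.

We now compress $x$, $S_i$, $\calT$, $\calT_0$ and $\calB$ to $U_*$, and keep their names. The decomposition of $\calT$, the bounds on $\calT_0$, and \eqref{eq:CS}--\eqref{eq:B} remain valid. On $U_*$, the quadratic forms of $C_1$ and $C_2$ can only decrease. Hence
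\begin{equation}
\label{eq:C}
\|C_1\|\lesssim A,\qquad\|C_2\|\lesssim A^2 .
\end{equation}

Let $Y_a$ be the matrix with columns $S_ia$. The preceding facts give
\begin{equation}
\label{eq:Y}
\|Y_a\|_F^2\lesssim A|a|^2,\qquad Y_aY_a^\top\preceq\calT(aa^\top),\qquad\|\calT_0(za^\top)\|_F^2\le A\,z^\top\calT(aa^\top)z .
\end{equation}
Since $\calT(ab^\top)z=\calT(za^\top)b$, we also have the identity
\begin{equation}
\label{eq:identity}
\calB(a,b)z=\big\{\calT_0(za^\top)+2Y_zY_a^\top-Y_aY_z^\top\big\}\,b .
\end{equation}
Only the bounded part $\calT_0$ of $\calT$ appears here. This is the purpose of the correction in \eqref{eq:B}.

\begin{Lemma}
\label{lem:chaos}
If $g,g'$ are independent $\calN(0,sI)$ vectors in $U_*$, then $\EE\|\calB(g,g')\|^2\lesssim s^2A^2$.
\end{Lemma}

\begin{proof}
Let $\calM(a)$ be the linear map that sends $z$ to the matrix in braces in \eqref{eq:identity}. Conditionally on $g$, Proposition~\ref{prop:series} bounds the expectation by $\lesssim s\|\calM(g)\|^2$.

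We apply the proposition again, to $\calM(g)$. One variance matrix is $\sum_l\calM(e_l)^\top\calM(e_l)=C_2$. The norm of the other is the squared norm of the map
\[
Z\mapsto\calT_0(Z)+2\sum_iS_iZS_i-\sum_iS_iZ^\top S_i
\]
on matrices with the Frobenius norm. Cauchy--Schwarz gives $|\sum_i\ip{S_iZ'}{ZS_i}|\le\|C_1\|\|Z'\|_F\|Z\|_F$. So this map has norm at most $A+3\|C_1\|$. Now use \eqref{eq:C}.
\end{proof}

\subsection{One descent step}
Let $f=P_{U_*}f^*$ and $\calF_*=P_{U_*}\calF$.

\begin{Lemma}
\label{lem:interp}
If $w\in2\calF_*$ and $\tn w^4\le\Lambda^{2+\nu}$, then $|w|^2\le4\Lambda$.
\end{Lemma}

\begin{proof}
Put $a_m=w^\top\Kt_mw$. The support function of $\calF_*$ at $w$ is $\|a\|_{q/2}^{1/2}$. By H\"older's inequality and \eqref{eq:second},
\[
|w|^4\le4\|a\|_{q/2}\le4\|a\|_1^{1-2/\nu}\|a\|_2^{2/\nu}\le4|w|^{2-4/\nu}\tn w^{4/\nu}.
\]
Thus $|w|^{2(2+\nu)}\le4^\nu\Lambda^{2+\nu}$.
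\end{proof}

\begin{Lemma}
\label{lem:step}
Fix $c>0$. There is a factor $G\lesssim1$, with constants depending also on $c$, for which the following holds. Let $\Lambda\ge GL$ and $B^4=\Lambda^{2+\nu}$. Suppose that we are given $f_0\in\calF_*$ with $\tn{f-f_0}\le B$. From three fresh copies of the data we can compute, in polynomial time, a point $f_1\in\calF_*$ such that
\[
\tn{f-f_1}^4\le B^4/2
\]
with probability at least $1-c\log^{-2}(3nM)$.
\end{Lemma}

\begin{proof}
Put $w=f-f_0$, so that $|w|^2\le4\Lambda$. After projecting to $U_*$ and subtracting $f_0$, the three copies are $w+g$, $w+g'$ and $w+g''$. Let
\[
\Kh=\calB(w+g,w+g').
\]
Let $V$ be spanned by the $4k$ eigenvectors of $\Kh$ whose eigenvalues are largest in absolute value. If $\dim U_*\le4k$, take $V=U_*$ and go directly to Step 3.

Write $\delta=L/\Lambda\le1/G$ and $\bar g=g+g'$. Since $\nu\ge2$,
\begin{equation}
\label{eq:small}
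sA\lesssim\delta\Lambda^{1+\nu},\qquad B^2L^{\nu/2}\le\delta\Lambda^{1+\nu}.
\end{equation}
For a fixed projector $P$ of rank at most $4k$, Lemma~\ref{lem:prep} and \eqref{eq:CS} give
\begin{equation}
\label{eq:width}
\EE\tn{Pg}^4=3s^2\ip P{\calT(P)}\lesssim L^{2+\nu}\le\delta B^4,\qquad\EE|Pg|^2\lesssim\delta\Lambda .
\end{equation}
We use a fixed number of moment bounds below. By Markov's inequality, the corresponding bounds on the random quantities hold together with the required probability, at the cost of logarithmic factors. We work on that event. No factor hidden in $\lesssim$ depends on $G$.

\medskip\noindent{\it Step 1: $\|\Kh P_{V^\perp}\|\lesssim\delta\Lambda^{1+\nu}$.}
Let $F$ be the span of the top $k$ eigenvectors of $\calT(ww^\top)$. By \eqref{eq:CS}, $\tr P_F\calT(ww^\top)\le B^2\omega(P_F)$. So the norm $\lambda_0$ of $\calT(ww^\top)$ on $F^\perp$ satisfies $\lambda_0\lesssim B^2L^{\nu/2}$. Let $P=P_{F^\perp}$ and decompose
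\[
\Kh=\calB(w,w+P_F\bar g)+\calB(w,P\bar g)+\calB(g,g').
\]

Consider the first term. Apply Cauchy--Schwarz to each summand of \eqref{eq:B}, and use \eqref{eq:CS} and \eqref{eq:Y}. For every projector $P'$ this gives
\[
|\tr P'\calB(a,b)|\le5\tn a\tn b\,\omega(P').
\]
By \eqref{eq:width}, $\tn{w+P_F\bar g}\lesssim B$. Take for $P'$ the projectors onto the top $k$ and the bottom $k$ eigenvectors. We find that all but $2k$ eigenvalues of the first term are $\lesssim B^2L^{\nu/2}$ in absolute value.

The second term differs from $P\calB(w,P\bar g)P$ by a matrix of rank at most $2k$. Let $z\in F^\perp$ be a unit vector, and let $b$ run over an orthonormal basis of $F^\perp$. By \eqref{eq:Y} we have $\|PY_w\|^2\le\lambda_0$. Therefore \eqref{eq:identity} gives
\[
\sum_b|P\calB(w,b)z|^2\le\big(\|\calT_0(zw^\top)\|_F+3\|Y_z\|_F\|PY_w\|\big)^2\lesssim A\lambda_0 .
\]
Proposition~\ref{prop:series} yields $\|P\calB(w,P\bar g)P\|^2\lesssim sA\lambda_0$.

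The third term has norm $\lesssim sA$, by Lemma~\ref{lem:chaos}. In view of \eqref{eq:small}, $\Kh$ is within $\lesssim\delta\Lambda^{1+\nu}$ of a matrix of rank at most $4k$. This completes Step 1.

\medskip\noindent{\it Step 2: the gradient almost lies in $V$.}
Let $\psi=\calT(ww^\top)w$ be the gradient of $\frac14\tn\cdot^4$ at $w$. By \eqref{eq:identity}, $\calB(w,w)w=\psi$ and
\[
\Kh w-\psi=\calT_0(ww^\top)\bar g+\calB(g,g')w+Y_wY_w^\top\bar g .
\]
From \eqref{eq:Y}, \eqref{eq:C} and \eqref{eq:small},
\[
|\calT_0(ww^\top)\bar g|^2\lesssim sAB^4\lesssim\frac{\delta B^8}\Lambda,\qquad
|\calB(g,g')w|^2\lesssim s^2A^2\Lambda\lesssim\frac{\delta^2B^8}\Lambda .
\]
The third error vector may be long in the Euclidean norm, so we test it against $\tn\cdot$ instead. We have $|Y_w^\top\bar g|^2\lesssim sA\Lambda\lesssim\delta B^4$, and $|Y_w^\top d|\le B\tn d$ for every $d$.

Combining these bounds with Step 1, we obtain
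\begin{equation}
\label{eq:grad}
|\ip\psi d|\lesssim\sqrt\delta\,B^4\qquad\text{for all } d\perp V\text{ with }\tn d\le3B\text{ and }|d|\le6\sqrt\Lambda .
\end{equation}

\medskip\noindent{\it Step 3: the update.}
Put $\eta_0=1/1152$ and $e_0=P_Vg''$. The space $V$ is independent of $g''$. By \eqref{eq:grad} and \eqref{eq:width}, we can choose $G\lesssim1$ so large that the bound in \eqref{eq:grad} is at most $\eta_0B^4$, and so that $\tn{e_0}\le\eta_0B$ and $|e_0|^2\le\Lambda$.

Let $(v,e)\in U_*\times U_*$ minimize $\tn v$ under the convex constraints
\[
|v|^2\le4\Lambda,\qquad\tn e\le\eta_0B,\qquad|e|^2\le\Lambda,\qquad P_V(v+e)=P_V(w+g'').
\]
The pair $(w,e_0)$ is feasible, so $\tn v\le\tn w$. The vector $d=w+e_0-v-e$ satisfies the conditions of \eqref{eq:grad}. H\"older's inequality gives $|\ip\psi{e-e_0}|\le2\eta_0B^4$. Hence $\ip\psi{w-v}\le3\eta_0B^4$.

For real $a,b$ we have $b^4\ge a^4+4a^3(b-a)+(b-a)^4/3$. Apply this with $a=\ip xw$ and $b=\ip xv$, and take the expectation over $x$. Since $\tn v\le\tn w$,
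\[
\tn{v-w}^4\le12\ip\psi{w-v}\le36\eta_0B^4 .
\]
Let $f_1$ minimize $\tn{f_1-f_0-v}$ over $\calF_*$. Then $\tn{f-f_1}\le2\tn{v-w}$, and so $\tn{f-f_1}^4\le576\eta_0B^4=B^4/2$.
\end{proof}

\subsection{Completion of the proof}
\label{app:finish}
Since $\Kt_m\preceq tI$, the support function of $\calF_*$ is at most $\sqrt t\,|\cdot|$. So $|f|^2\le t$, and by \eqref{eq:second}, $\tn f^4\le t|f|^4\le t^3$.

Start from $f_0=0$ and $B^4=t^3$. Apply Lemma~\ref{lem:step}, halving $B^4$ each time, until $\Lambda<GL$. This takes $O(\log(3nM))$ steps. By Lemma~\ref{lem:interp}, the final squared error on $U_*$ is at most $4GL$.

Run this procedure with $U=\Real^n$, then with the orthogonal complement of $U_*$ in $U$, and so on. The dimension at least halves each time. Once it is below $10J$, project a fresh copy of the data onto what is left. This last part has expected squared error at most $10Js\lesssim1$.

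There are $O(\log^2(3nM))$ descent steps in all. So for a small enough $c$ in Lemma~\ref{lem:step}, the sum of the estimates has squared error $\lesssim L$ with probability at least $1/2$.

It remains to remove the knowledge of $j$ and to bound the expectation. Return to the original units. For every power of two $j\le n$, perform $\lceil2\log_2(2n)\rceil$ independent runs. A run returns zero if it exceeds its allotted number of steps or meets an infeasible program. Add one raw copy of the data as a further candidate. Its expected squared error is $Qn$, which also covers the case $j>n$.

For the correct $j\le n$, all runs fail with probability at most $n^{-2}$. So the best candidate has expected squared error $\lesssim jL$. Choose the candidate nearest to one last copy of the data. Proposition~\ref{prop:select} gives $\EE|\fhat-f^*|^2\lesssim jL$. We have used $O(\log^4(3nM))$ copies, as required. This proves Theorem~\ref{th:upper}. \qed

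\section{Proof of Theorem \ref{th:lower} (computational lower bound)}
\label{app:lower}
We may assume $\varepsilon\le1/10$. Set
\begin{gather*}
\eta=\frac\varepsilon8,\qquad x_*=\frac1{2\gamma},\qquad\tau=1+x_*\Big(\frac q2-1\Big),\qquad M=\lceil n^\tau\rceil,\\
j_0=n^{1-x_*},\qquad R_0^2=\frac{j_0^{2/p}}n,\qquad\varsigma=n^{-2\eta}.
\end{gather*}
Then $1<\tau\le8/5$, with equality on the right at $p=4/3$. Substituting $x_*=4(q-1)/(q^2+4)$ gives
\begin{equation}
\label{eq:params}
R_0^2M^{2/q}\asymp j_0,\qquad\sqrt n\Big(\frac{\sqrt M}n\Big)^{1/\nu}\asymp j_0,\qquad\frac{n^{3/2}}M\le j_0 .
\end{equation}
The last relation reduces to $(q-2)^2\ge0$.

To a matrix $X=(x_1,\dots,x_M)$ we associate the dictionary of $M+1$ kernels
\[
K_0=\varsigma j_0I,\qquad K_m=\varsigma R_0^2\,x_mx_m^\top\quad(1\le m\le M).
\]
With $\|\cdot\|_p$ the ordinary $\ell_p$ norm, a vector $f$ belongs to $\calF$ as soon as some $\beta\in\Real^M$ satisfies
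\begin{equation}
\label{eq:member}
\|\beta\|_p^2\le\varsigma R_0^2/4,\qquad|X\beta-f|^2\le\varsigma j_0/4 .
\end{equation}

\begin{Lemma}
\label{lem:minimax}
Let $X$ be a matrix of rank one plus $X_0$. Suppose that $|X_0\beta|^2\lesssim(n+b)|\beta|^2$ for every $b$ and every $b$-sparse $\beta$. Then $r\le n^{-x_*}$ for large $n$.
\end{Lemma}

\begin{proof}
An element of $\calF$ has the form $X\beta+z$ with $\|\beta\|_p^2\le\varsigma R_0^2$ and $|z|^2\le\varsigma j_0$. Let $k=\lceil\varsigma^{p/2}j_0\rceil$. Sort the coordinates of $\beta$ by magnitude. Keep the first $k$, and cut the others into blocks of sizes $k,2k,4k,\dots$.

The block of nominal size $b\in[k,M]$ has squared norm at most $\varsigma R_0^2b^{1-2/p}$. By \eqref{eq:params}, its image under $X_0$ has squared norm
\[
\lesssim\varsigma R_0^2\big(nk^{1-2/p}+M^{2/q}\big)\lesssim\varsigma^{p/2}j_0 .
\]
There are $O(\log M)$ blocks. So every element of $\calF$ is within squared distance $\lesssim k$ of a space spanned by $k$ columns of $X_0$ and the range of the rank-one part. There are at most $M^k$ such spaces. Proposition~\ref{prop:select} gives $nr\lesssim k$, and $k$ is smaller than $j_0$ by a power of $n$.
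\end{proof}

An $n\times b$ matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C(\sqrt n+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.4.5]{Vershynin18}. Take $t^2=3b\log M$ and a union bound over supports. Then the hypothesis on $X_0$ holds with probability $1-o(1)$ for such a matrix. It also holds for any orthogonal projection of one.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Suppose that an estimator as in the statement exists. We stop it at its polynomial time bound on every input.

\medskip\noindent{\it Under Assumption \ref{ass:psv}.}
Build the dictionary from the first $M$ vectors, and run the estimator on $y$. Reject the null hypothesis if
\begin{equation}
\label{eq:test}
\max_{M<m\le2M}|\ip{x_m}\fhat|>|\fhat|\log n .
\end{equation}
Under the null, the held-out vectors are independent of $\fhat$. So we reject with probability at most $2Me^{-(\log n)^2/2}\to0$.

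Under the alternative, Lemma~\ref{lem:minimax} applies with $X_0=(I-uu^\top)(z_1,\dots,z_M)$. Let $\zeta=(\zeta_m)_{m\le M}$, $f=au$ and $\beta=\sqrt2\,a\zeta/|\zeta|^2$. The support of $\zeta$ has size $(1+o_P(1))\rho M$. Hence, by \eqref{eq:params},
\begin{align*}
\|\beta\|_p^2&=O_P\big(a^2M^{-2/q}\rho^{1/\nu}\big)=O_P(n^{-3\eta}R_0^2),\\
|X\beta-f|^2&=O_P(a^2n/M)=O_P(n^{-4\eta}j_0).
\end{align*}
Thus \eqref{eq:member} holds, and $f\in\calF$, with probability $1-o(1)$.

The noise in $y$ is independent of $(X,f)$. The assumed risk bound therefore gives
\[
|\fhat-f|^2=O_P(n^{1/2-8\eta})=o_P(|f|^2).
\]
So $\ip\fhat u\ge|\fhat|/2>0$ with probability $1-o(1)$. Also with probability $1-o(1)$, some held-out index has $\zeta_m\ne0$. For the first such index,
\[
\frac{|\ip{x_m}\fhat|}{|\fhat|}\ge(8\rho)^{-1/2}-O_P(1),
\]
which grows like a power of $n$. Hence \eqref{eq:test} holds with probability $1-o(1)$. This contradicts Assumption~\ref{ass:psv}.

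\medskip\noindent{\it Under Assumption \ref{ass:bpc}, with $p=4/3$.}
Here $j_0=n^{2/5}$ and $R_0^2=n^{-2/5}$. We turn one column into a response vector, using the device of \citet{Ma15}.

Let $\mu=n^{-2\eta}$, and let $P_+$ be $\calN(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. For large $n$ its density with respect to $\calN(0,1)$ is at most $2$. So $P_-=2\calN(0,1)-P_+$ is a probability distribution. Both can be sampled by rejection, with negligible failure probability in polynomial time.

For each of the $2M+1$ columns in turn, do the following. Obtain $y$ by replacing each entry $\pm1$ of that column with a sample from $P_\pm$. Call the other columns $x_1,\dots,x_{2M}$, and run the test \eqref{eq:test} as before. Reject if any of these tests rejects. Under the null, Hoeffding's inequality and a union bound show that this has probability $o(1)$.

Under the alternative, consider the trial that uses the first planted column. Let $S$ be the set of planted rows, and let $T$ be the set of planted columns among $x_1,\dots,x_M$. With probability $1-o(1)$, each half of the remaining columns contains at least $M^{1/2-\eta}/3$ planted columns.

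Condition on the planted sets. Then $y$ is independent of the other columns. It is within total variation $o(1)$ of $\calN(f,I)$, where $f=\mu\mathbf 1_S$. The matrix $X_0=X-\mathbf 1_S\mathbf 1_T^\top$ has independent, centered, bounded entries, so Lemma~\ref{lem:minimax} applies. For $\beta=\mu\mathbf 1_T/|T|$,
\[
\|\beta\|_{4/3}^2=\mu^2|T|^{-1/2}=O(n^{-3\eta}R_0^2),\qquad
\EE|X\beta-f|^2\le\frac{\mu^2n}{|T|}=O(n^{1/5}).
\]
So $f\in\calF$ with probability $1-o(1)$.

Since $|f|^2\asymp n^{1/2-5\eta}$, we again have $|\fhat-f|=o_P(|f|)$. The first held-out planted column then satisfies
\[
\frac{\ip{x_m}\fhat}{|\fhat|}\ge\frac{\sqrt{|S|}}2-O_P(1).
\]
We reject with probability $1-o(1)$, which contradicts Assumption~\ref{ass:bpc}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lowdeg}]
Let $d=\lfloor n^{\eta/4}\rfloor$. Let $h_i$ be the orthonormal Hermite polynomials, and put
\[
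c_i=\EE h_i\big((\xi_1+\zeta_1)/\sqrt2\big)=2^{-i/2}\,\EE h_i(\zeta_1).
\]
Then $c_1=c_2=c_3=0$. Expand the likelihood ratio in Hermite polynomials \citep{Kunisky19}. This shows that the best constant in the proposition is $\EE\,\Psi(\ip u{u'})$. Here $u'$ is an independent copy of $u$, and $\Psi(t)$ is the truncation to degree $d$ of the formal series
\[
\exp(a^2t)\Big(1+\sum_{i\ge4}c_i^2t^i\Big)^{2M}.
\]

We have $|h_i(0)|\le1$ and $|h_i(x)|\le(|x|+\sqrt i)^i$. Also $d\le1/\rho$ for large $n$. It follows that $c_i^2\le4\rho^2(2/\rho)^i$ for $4\le i\le d$.

Let $t_0=n^{-1/2+\eta/4}$. Then $a^2t_0\to0$ and $t_0/\rho\to0$, and
\[
2M\sum_{i=4}^dc_i^2t_0^i=O(Mt_0^4/\rho^2)=O(n^{-\eta}).
\]
Hence $\Psi(t_0)=1+o(1)$.

The coefficients of $\Psi$ are nonnegative. So $|\Psi(t)|\le\Psi(t_0)$ for $|t|\le t_0$, and $|\Psi(t)|\le t_0^{-d}\Psi(t_0)$ for $|t|\le1$. Finally, $|\ip u{u'}|>t_0$ has probability at most $2\exp(-n^{\eta/2}/2)=o(t_0^d)$. Thus $\EE\,\Psi(\ip u{u'})\le1+o(1)$.
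\end{proof}

\end{document}
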